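# Averaging Stochastic Gradient Descent over Data Orders for Least Squares Regression: divergent step sizes, model misspecification, and model averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how much of the instability of stochastic gradient descent (SGD) comes from which samples were drawn, and how much from the order in which they are read. To separate the two, it studies *order averaging*: run one pass of mini-batch SGD for each ordering of the same mini-batches, and average the resulting models.

For least squares regression, the stability threshold of this scheme is found exactly. The divergent step size of SGD is known to solve a variational problem over symmetric matrices. After order averaging, it solves the same problem over matrices of **rank one**. For standard Gaussian covariates and batch size one, the threshold rises from $2/(d+2)$ to $2/3$. More generally, for every $p\ge1$, the $p$-th moment of the order-averaged update grows at exactly the rate of scalar SGD along the worst direction.

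Next, a finite sample bound shows that every step size below the new threshold attains the minimax rate with the optimal constant, for every noise covariance and under fourth moments alone. The known dependence of SGD's step size on model misspecification is therefore an effect of the data order.

Finally, this work determines how many samples per machine one-shot model averaging needs on $P$ machines. For bounded kurtosis and scale, the answer is $\Theta(d+\log P)$.

## 1 Introduction and Problem Setup

SGD is usually combined with some form of averaging. Mini-batching averages gradients, tail-averaging averages iterates, and model averaging combines runs on separate machines. Jain, Kakade, Kidambi, Netrapalli and Sidford (2018a) analyze all three for least squares regression (LSR). They identify two limits on the step size. Above the first, SGD diverges. The second guarantees the minimax rate, and under model misspecification it can be smaller by a factor of the dimension.

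In their model averaging scheme, each machine holds its own samples. Suppose instead that all machines hold the *same* samples and read them in different orders. Averaging then adds no data, and removes only the randomness of the order. This paper determines what remains of the two limits.

### 1.1 Problem Setup and Notations

Let $L(w)=\frac12\mathbb E(y-\langle w,x\rangle)^2$ for $w\in\mathbb R^d$, with minimizer $w^*$. Define
$$H=\mathbb E[xx^\top],\qquad \epsilon=y-\langle w^*,x\rangle,\qquad \Sigma=\mathbb E[\epsilon^2xx^\top].$$
Optimality gives $\mathbb E[\epsilon x]=0$. Otherwise the noise may depend arbitrarily on $x$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|v\|_H^2=v^*Hv$, and $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$. The excess risk of an estimator is
$$\mathcal R(w)=\mathbb E L(w)-L(w^*)=\tfrac12\mathbb E\|w-w^*\|_H^2 .$$
The starting point $w_0$ is deterministic, and $\Delta_0=\mathcal R(w_0)$.

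#### 1.1.1 Assumptions

- **(A1) Finite moments:** $\mathbb E\|x\|^4<\infty$ and $\Sigma$ is finite.
- **(A2) Strong convexity:** $\mu=\lambda_{\min}(H)>0$.

#### 1.1.2 Important Quantities

Let $R^2$, the statistical condition number $\tilde\kappa$, and the kurtosis $K$ be the smallest numbers such that
$$\mathbb E[\|x\|^2xx^\top]\preceq R^2H,\qquad \mathbb E[\|x\|_{H^{-1}}^2xx^\top]\preceq\tilde\kappa H,\qquad \mathbb E\langle x,v\rangle^4\le K\|v\|_H^4\quad\forall v\in\mathbb R^d.$$
Cauchy–Schwarz gives $K\le\tilde\kappa\le Kd$. Put
$$\nu=\min\{Kd,\ \tilde\kappa\log(ed)\}.$$
For Gaussian covariates, $K=3$ and $\nu\le3d$.

If $X$ solves $HX+XH=\Sigma$, the degree of mismatch of Jain et al. (2018a) is $\rho_{\rm m}=d\|X\|/\operatorname{Tr}X\in[1,d]$.

#### 1.1.3 Stochastic Gradient Descent: Mini-Batching and Order Averaging

Split $n=bN$ independent samples into $N$ batches of size $b$. Let $A_i$ and $\xi_i$ be the averages of $xx^\top$ and $\epsilon x$ over batch $i$, and let $T_i=I-\gamma A_i$. We drop the index for a generic batch. With $\eta_t=w_t-w^*$, mini-batch SGD with step size $\gamma>0$ is
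$$\eta_t=T_t\eta_{t-1}+\gamma\xi_t .$$
For $0\le s<N$, the tail average is $\bar w=\frac1{N-s}\sum_{t>s}w_t$. The choice $s=N-1$ gives the final iterate.

For a function $f$ of the batches, let $\operatorname{Sym}f$ be its average over all $N!$ permutations of the batches. Define
$$w_t^\circ=\operatorname{Sym}w_t,\qquad w^\circ=\operatorname{Sym}\bar w,\qquad S_N=\operatorname{Sym}(T_N\cdots T_1).$$

#### 1.1.4 Optimal Error Rates

Let $\sigma^2_{\rm MLE}=\operatorname{Tr}(H^{-1}\Sigma)$. With the factor $\frac12$ in $L$, the asymptotically optimal excess risk is $\sigma^2_{\rm MLE}/(2n)$ (van der Vaart, 1998).

### 1.2 This Paper's Contributions

- Theorem 1 gives the exact growth rate of $\|S_N\|_{L^p}$ for every $p\ge1$, and hence the divergent step size of order-averaged SGD. No other fixed weighting of the orders has a larger one.
- Theorem 2 shows that every smaller step size attains the risk $(1+o(1))\sigma^2_{\rm MLE}/(2n)$. Neither the step size nor the required sample size depends on $\Sigma$.
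- Corollary 3 shows that $\lceil\rho_{\rm m}\rceil$ random orders already remove the effect of misspecification, up to constants.
- Theorem 4 gives matching upper and lower bounds on the samples per machine for one-shot model averaging.

| | One order (Jain et al., 2018a) | All orders (this paper) |
|---|---|---|
| Divergent step size | supremum over symmetric $W$ | supremum over rank-one $W$ |
| Its value for $x\sim\mathcal N(0,I)$ | $2b/(d+b+1)$ | $2b/(b+2)$ |
| Minimax rate guaranteed for | $\gamma\lesssim b/(\rho_{\rm m}R^2+(b-1)\Vert H\Vert)$ | every convergent $\gamma$ |
| Batch size allowing $\gamma\asymp1/\Vert H\Vert$ | $1+\rho_{\rm m}R^2/\Vert H\Vert$ | $O(K)$ |
| Samples per machine, $P$ machines | $\rho_{\rm m}(R^2/\mu)\log P$ | $K(d+\log P)$, after preconditioning |
| Depth | $N$ | $N$ |
| Work | $nd$ | $2^Nnd$ |

*Table 1. The samples-per-machine row omits constants and logarithms of the other problem parameters. Note that $R^2/\mu\ge d$.*

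*Paper organization:* Section 2 discusses related work. Section 3 states the results, and Section 4 presents the two identities behind them. Complete proofs are in the appendix.

## 2 Related Work

*Step sizes and misspecification:* Défossez and Bach (2015) characterize the divergent step size at batch size one. Jain et al. (2018a) extend this to mini-batches and exhibit the loss under misspecification. The quantity $\tilde\kappa$ is from Jain et al. (2018b). The accelerated single-pass bound of Chen, Ding and Fang (2026) still has a misspecification term. Variance reduction avoids that term by using two gradients per sample (Frostig et al., 2015; Jiang and Pananjady, 2026). So the rate in Theorem 2 is attainable by other methods. What is new is that an average of ordinary SGD runs attains it, up to an exact threshold, while keeping exactly the mean of population gradient descent.

*Data orders:* Averaging models trained on the same data is used in practice (Wortsman et al., 2022). Recht and Ré (2012) conjectured an arithmetic–geometric mean inequality for symmetrized matrix products, which Lai and Lim (2020) and De Sa (2020) refuted. For random matrices, Recht and Ré bound the mean of the product and the second moment of a single ordering. Here the orders are averaged *before* the moment is taken. For a single ordering, the growth of moments determines the tails of SGD (Gürbüzbalaban et al., 2021) and generally has no closed form. We are unaware of an earlier exact growth rate for $S_N$.

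*U-statistics:* The order average is a U-statistic (Halmos, 1946; Hoeffding, 1948). U-statistics built from products of Gram matrices also underlie higher-order influence function estimators (Liu et al., 2017; Liu and Li, 2023). Those analyses use an estimated inverse Gram matrix and take $d=o(n)$. Theorem 2 needs no preconditioner and allows degree $n$ with $d$ proportional to $n$.

*Model averaging:* Local bias limits the number of machines over which empirical risk minimizers can be averaged (Zhang et al., 2013; Rosenblatt and Nadler, 2016). Sparse sketches of the full data reduce this bias polynomially (Garg et al., 2024). Averaged SGD has exponentially small bias, but its guarantee requires of order $d\log P$ samples per machine even when $H=I$. Dereziński and Mahoney (2019) remove the bias with data-dependent determinantal weights. Our lower bound concerns plain averages and does not cover such weights.

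*Techniques:* Lemma 5 is a polynomial form of the sphere representation of the Weyl calculus for matrices (Anderson, 1969; Nelson, 1970). Lemma 6 is the classical isometry between symmetric tensors and complex Gaussian polynomials (Bargmann, 1961). Lemma 7 adapts standard estimates for sectorial forms (Kato, 1966). The proof of Theorem 4 uses median-of-means with VC bounds (Depersin, 2020) and the link between bias and polynomial approximation (Paninski, 2003).

## 3 Main Results

*Maximal Learning Rates:* For a nonzero symmetric matrix $W$, let
$$\mathcal Q_b(W)=\frac{\mathbb E(x^\top Wx)^2+(b-1)\operatorname{Tr}(WHWH)}{b\operatorname{Tr}(WHW)} .$$
Equation (2) of Jain et al. (2018a) gives the divergent step size of SGD as $2/\gamma_b^{\rm div}=\sup_W\mathcal Q_b(W)$. Define
$$\frac2{\gamma_b^\circ}=\sup_{\operatorname{rank}W=1}\mathcal Q_b(W)=\max_{\|v\|=1}\frac{\mathbb E(v^\top Av)^2}{v^\top Hv}.\tag{1}$$

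**Theorem 1.** *Let $p\ge1$ and $\mathbb E\|x\|^{2p}<\infty$, and put*
$$r_p=\max_{v\in\mathbb R^d,\ \|v\|=1}\big(\mathbb E|1-\gamma v^\top Av|^p\big)^{1/p}.$$
*There are a unit vector $u$ and a constant $C$, both independent of $N$, such that for all $N\ge1$,*
$$r_p^N\le\|S_Nu\|_{L^p}\le\|S_N\|_{L^p}\le CN^{d-1}r_p^N .$$
*The lower bound holds for every combination of the $N!$ products with deterministic weights summing to one.*

*Suppose also that $\mathbb E\|\epsilon x\|^p<\infty$. Then $\sup_N\|w_N^\circ\|_{L^p}$ is finite for every $w_0$ if $r_p<1$, and infinite for some $w_0$ if $r_p>1$. For $p=2$, these two cases are exactly $\gamma<\gamma_b^\circ$ and $\gamma>\gamma_b^\circ$.*

The factor $N^{d-1}$ makes Theorem 1 an asymptotic statement. The next theorem has constants that do not depend on the problem.

*Order-Averaged SGD for the mis-specified case:*

**Theorem 2.** *For each $\tau\in(0,1)$ there are $C,c>0$, depending only on $\tau$, with the following property. Suppose $\gamma\le(1-\tau)\gamma_b^\circ$ and*
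$$n\ge C(\nu+K\log K+b).\tag{2}$$
*Then for every $0\le s<N$,*
$$\sqrt{\mathcal R(w^\circ)}\le Ce^{-c\gamma\mu s}\sqrt{\Delta_0}+\Big(1+\frac{C\nu}n+Ce^{-c\gamma\mu s}\Big)\sqrt{\frac{\sigma^2_{\rm MLE}}{2n}} .$$
*Moreover, $\mathbb Ew_t^\circ-w^*=(I-\gamma H)^t(w_0-w^*)$ for every $t\le N$.*

The two limits on the step size therefore coincide after order averaging. The variance term involves all $n$ samples, including those used during burn-in. The bound also covers the final iterate, so tail-averaging is unnecessary.

The order average can be computed with the subset recursion of Held and Karp (1962).

> **Algorithm 1: Minibatch-OrderAveraging-SGD**
>
> **Input:** $w_0$, $\gamma$, $s$, and $N$ batches with empirical losses $L_1,\dots,L_N$.
>
> 1. Set $w(\emptyset)=w_0$.
> 2. For $t=1,\dots,N$, and in parallel over all $B\subseteq\{1,\dots,N\}$ of size $t$, set
> $$w(B)=\frac1t\sum_{i\in B}\Big[w(B\setminus i)-\gamma\nabla L_i\big(w(B\setminus i)\big)\Big].$$
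> 3. Set $w_t^\circ=\binom Nt^{-1}\sum_{|B|=t}w(B)$.
>
> **Output:** $w^\circ=\frac1{N-s}\sum_{t>s}w_t^\circ$.

Each gradient step is affine, so by induction $w(B)$ is the average of SGD over all orders of $B$. The algorithm has depth $N$ and work $O(2^Nnd)$.

### 3.1 Effects of Learning Rate, Batch Size and Mis-specification

*Learning rate versus batch size:* Equation (1) gives
$$\frac{2b}{(K+b-1)\|H\|}\le\gamma_b^\circ\le\frac2{\|H\|}.\tag{3}$$
A batch of size $K$ thus permits the step size of batch gradient descent, up to a factor of two.

For $x\sim\mathcal N(0,H)$, we have $\gamma_b^\circ=2b/((b+2)\|H\|)$, whereas $\gamma_b^{\rm div}\le2b/\operatorname{Tr}H$. In this case, by convexity, $r_p<1$ exactly when
$$\mathbb E\big|1-\gamma\|H\|\chi_b^2/b\big|^p<1 .$$
The stability of every moment depends only on the top eigenvalue.

*Finitely many orders:* Let $\bar w^{(J)}$ be the average of $\bar w$ over $J$ independent uniformly random orders of the same batches. It takes work $O(Jnd)$ and depth $N$.

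**Corollary 3.** *For every step size,*
$$\mathcal R(\bar w^{(J)})=\Big(1-\frac1J\Big)\mathcal R(w^\circ)+\frac1J\mathcal R(\bar w).\tag{4}$$
*In particular, take the well-specified step size $\gamma=b/(R^2+(b-1)\|H\|)$, with $N\ge1/(\gamma\mu)$ and $s=\lfloor N/2\rfloor$. Then*
$$\mathcal R(\bar w^{(J)})\le\mathcal R(w^\circ)+\frac{16}Je^{-\gamma\mu s}\Delta_0+\frac{4\rho_{\rm m}}J\cdot\frac{\sigma^2_{\rm MLE}}n ,$$
*and under (2), Theorem 2 bounds $\mathcal R(w^\circ)$ with $\tau=1/2$.*

*Remarks:* Lemma 3 of Jain et al. (2018a) gives a Gaussian instance with $H=\operatorname{diag}(1,1/d,\dots,1/d)$ on which one order needs $\gamma=O(1/d)$ for the minimax rate. The initial error then decays on a time scale of $d^2$ steps. With $J=d$ orders, a constant step size gives the minimax rate up to constants, and the time scale is $d$.

Identity (4) also shows a limitation. When the risk of one order grows exponentially in $N$, exponentially many random orders are needed to stabilize it.

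### 3.2 Parallelization via Model Averaging

Now let each of $P$ machines hold $m$ independent samples. Every machine applies the same local estimator, possibly with private randomness, and the results are averaged. Call the average $\hat w_P$.

For $K,\Lambda\ge50$, let $\mathcal P(d,K,\Lambda)$ contain the distributions with kurtosis at most $K$ and
$$\Lambda^{-1}I\preceq H\preceq\Lambda I,\qquad\|w^*\|^2\le\Lambda,\qquad\Lambda^{-1}\le\sigma^2_{\rm MLE}\le\Lambda .$$

**Theorem 4.** *There are absolute constants $C,c>0$ such that the following hold.*

*(a) Let $\ell=K(d+\log(\Lambda mP))$ and $m\ge C\ell$. There is a local estimator such that, throughout $\mathcal P(d,K,\Lambda)$,*
$$\mathcal R(\hat w_P)\le\Big(1+\frac{C\ell}m\Big)\frac{\sigma^2_{\rm MLE}}{2mP}.$$

*(b) If any local estimator achieves $\mathcal R(\hat w_P)\le\sigma^2_{\rm MLE}/(mP)$ throughout $\mathcal P(d,K,\Lambda)$, then $m\ge cK(d+\log(K\Lambda P))$.*

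*Hence the least $m$ that gives twice the optimal pooled risk is $\Theta\big(K(d+\log(K\Lambda P))\big)$.*

*Remarks:* For bounded $K$ and $\Lambda$, machines with $O(d)$ samples each give linear speedups for up to $e^{\Theta(d)}$ machines. The local estimator is Algorithm 1 with a robust preconditioner and $N=O(\log(\Lambda mP))$. The order average then costs $d\cdot\operatorname{poly}(\Lambda mP)$ work. We make no running time claim for the preconditioner.

## 4 Proof Outline

The analysis uses two exact representations. The first writes $S_N$ through scalar SGD runs, with at most $d-1$ batches left in matrix form. This is the source of the rank-one formula.

Let $C_j$ be the symmetric $j$-linear maps on real symmetric matrices defined by $\operatorname{adj}(I-zG)=\sum_{j<d}z^jC_j(G,\dots,G)$.

**Lemma 5.** *Let $v$ be uniform on the unit sphere of $\mathbb C^d$. Then*
$$S_N=\operatorname{Sym}\sum_{j=0}^{\min(d-1,N)}\binom{N-j+d-1}{d-1}\,C_j(T_1,\dots,T_j)\ \mathbb E_v\prod_{i>j}v^*T_iv .$$

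The second representation replaces the data by Gaussians. Take an orthonormal basis $\phi_1,\dots,\phi_D$ for the span in $L^2$ of the entries of $A-H$ and $\xi$. These variables have mean zero, and
$$A=H+\sum_j\phi_jB_j,\qquad\xi=\sum_j\phi_jc_j$$
for real symmetric matrices $B_j$ and real vectors $c_j$. Let $\phi^{(i)}=(1,\phi_1,\dots,\phi_D)$, evaluated on batch $i$. Let $\bar g=(g_0,g_1,\dots,g_D)$ have independent standard complex Gaussian entries, with $\mathbb E|g_j|^2=1$.

**Lemma 6.** *For every multilinear $f:(\mathbb R^{D+1})^N\to\mathbb R^d$, extended multilinearly to complex arguments,*
$$\mathbb E\big\|\operatorname{Sym}f(\phi^{(1)},\dots,\phi^{(N)})\big\|_H^2=\frac1{N!}\,\mathbb E\|f(\bar g,\dots,\bar g)\|_H^2 .$$

SGD is multilinear in the batches. On the right side, every step uses the same Gaussian vector. The risk of order-averaged SGD is therefore a weighted risk of *full-batch gradient descent* with a complex Gaussian perturbation of the Hessian. This gives Gaussian concentration although the data have only four moments.

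Lemma 7 handles perturbations that are small relative to $H$. Large perturbations are exponentially rare, but they make gradient descent grow exponentially. Lemmas 8 and 9 show that the rarity dominates at every step size below $\gamma_b^\circ$.

## 5 Concluding Remarks

Once the data order is averaged out, SGD for least squares is as stable as its worst one-dimensional projection. It is also statistically optimal at every step size below the mean-square threshold, whatever the noise covariance. Two questions remain open. One is the almost sure growth rate of $S_N$. The other is whether $w^\circ$ can be approximated to high accuracy with work polynomial in $N$ when $\gamma>\gamma_b^{\rm div}$.

## References

- Anderson, R. F. V. (1969). The Weyl functional calculus. *J. Funct. Anal.*
- Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.*
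- Chen, Q., Ding, S., Fang, C. (2026). Accelerating single-pass SGD for generalized linear prediction. arXiv:2603.01951.
- Défossez, A., Bach, F. (2015). Averaged least-mean-squares: bias-variance trade-offs and optimal sampling distributions. *AISTATS.*
- Depersin, J. (2020). Robust subgaussian estimation with VC-dimension. Preprint.
- Dereziński, M., Mahoney, M. (2019). Distributed estimation of the inverse Hessian by determinantal averaging. *NeurIPS.*
- De Sa, C. (2020). Random reshuffling is not always better. *NeurIPS.*
- Frostig, R., Ge, R., Kakade, S., Sidford, A. (2015). Competing with the empirical risk minimizer in a single pass. *COLT.*
- Garg, S., Tan, K., Dereziński, M. (2024). Distributed least squares in small space via sketching and bias reduction. arXiv:2405.05343.
- Goldberg, P., Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning.*
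- Gürbüzbalaban, M., Şimşekli, U., Zhu, L. (2021). The heavy-tail phenomenon in SGD. *ICML.*
- Halmos, P. (1946). The theory of unbiased estimation. *Ann. Math. Statist.*
- Held, M., Karp, R. (1962). A dynamic programming approach to sequencing problems. *J. SIAM.*
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*
- Jain, P., Kakade, S., Kidambi, R., Netrapalli, P., Sidford, A. (2018a). Parallelizing stochastic gradient descent for least squares regression: mini-batching, averaging, and model misspecification. *JMLR.* arXiv:1610.03774.
- Jain, P., Kakade, S., Kidambi, R., Netrapalli, P., Sidford, A. (2018b). Accelerating stochastic gradient descent for least squares regression. *COLT.*
- Jiang, L., Pananjady, A. (2026). Instance-optimal stochastic convex optimization: can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657.
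- Kato, T. (1966). *Perturbation Theory for Linear Operators.* Springer.
- Lai, Z., Lim, L.-H. (2020). Recht–Ré noncommutative arithmetic-geometric mean conjecture is false. *ICML.*
- Ledoux, M., Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.
- Liu, L., Li, C. (2023). New $\sqrt n$-consistent, numerically stable higher-order influence function estimators. arXiv:2302.08097.
- Liu, L., Mukherjee, R., Newey, W., Robins, J. (2017). Semiparametric efficient empirical higher order influence function estimators. Preprint.
- Nelson, E. (1970). Operants: a functional calculus for non-commuting operators. In *Functional Analysis and Related Fields.*
- Paninski, L. (2003). Estimation of entropy and mutual information. *Neural Computation.*
- Pearcy, C. (1966). An elementary proof of the power inequality for the numerical radius. *Michigan Math. J.*
- Recht, B., Ré, C. (2012). Beneath the valley of the noncommutative arithmetic-geometric mean inequality. arXiv:1202.4184.
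- Rosenblatt, J., Nadler, B. (2016). On the optimality of averaging in distributed statistical learning. *Information and Inference.*
- Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*
- van der Vaart, A. (1998). *Asymptotic Statistics.* Cambridge University Press.
- Wortsman, M., et al. (2022). Model soups. *ICML.*
- Zhang, Y., Duchi, J., Wainwright, M. (2013). Communication-efficient algorithms for statistical optimization. *JMLR.*

## A Appendix

Section A.1 fixes notation and lists the standard facts used. Section A.2 proves the two representations and sets up the bias-variance decomposition. Sections A.3 and A.4 treat small and large perturbations. Section A.5 proves the main results.

### A.1 Notations

In Sections A.2–A.4 and A.5.2, the constants $C,c$ depend only on $\tau$ and may change from line to line. We use four standard facts.

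- **(F1)** Let $\omega(G)=\max|v^*Gv|$ over complex unit vectors. Then $\|G^k\|\le2\omega(G)^k$ (Berger's inequality; see Pearcy, 1966).
- **(F2)** If $g$ is a standard complex Gaussian vector and $\Pr(g\in\mathcal G)\ge\frac12$, then $\Pr(\operatorname{dist}(g,\mathcal G)>r)\le e^{-r^2}$. For any seminorm of $g$, the $L^p$ norm is at most $C_p$ times the $L^1$ norm (Ledoux and Talagrand, 1991).
- **(F3)** For symmetric $d\times d$ matrices $B_j$ and independent real standard Gaussians $z_j$, we have $\mathbb E\|\sum z_jB_j\|\le(2\|\sum B_j^2\|\log 2d)^{1/2}$ (Tropp, 2015).
- **(F4)** A family of sets defined by two polynomial inequalities of bounded degree with $d$ real parameters has VC dimension $O(d)$ (Goldberg and Jerrum, 1995). By the VC inequality, for $k\ge Cd$ independent draws, all its empirical frequencies are within $1/5$ of their means with probability at least $1-e^{-ck}$.

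Write $g=(g_1,\dots,g_D)$ and define
$$Z=Z(g)=\sum_{j\ge1}g_jB_j,\qquad\zeta=\sum_{j\ge1}g_jc_j,\qquad G=g_0(I-\gamma H)-\gamma Z,$$
$$\tilde Z=H^{-1/2}ZH^{-1/2},\qquad\tilde\zeta=H^{-1/2}\zeta,\qquad k_b=1+(K-1)/b .$$

### A.2 Order-Averaged SGD: Representations and Bias-Variance Decomposition

**Proof of Lemma 5.** Let $T$ be real symmetric and let $u$ be standard complex Gaussian in $\mathbb C^d$. Diagonalizing $T$ gives $\mathbb Ee^{zu^*Tu}=1/\det(I-zT)$ for small $z$. Since $\mathbb E\|u\|^{2k}=(k+d-1)!/(d-1)!$,
$$\frac1{\det(I-zT)}=\sum_{k\ge0}z^k\binom{k+d-1}{d-1}\mathbb E_v(v^*Tv)^k .$$
Compare the coefficients of $z^N$ in $(I-zT)^{-1}=\operatorname{adj}(I-zT)/\det(I-zT)$. This proves the lemma when $T_1=\dots=T_N=T$. Both sides of the lemma are symmetric multilinear maps, and such maps are determined by their diagonals. ∎

**Proof of Lemma 6.** It suffices to treat one coordinate of $H^{1/2}f$. Symmetrizing $f$ does not change $f(\bar g,\dots,\bar g)$, so assume its coefficient tensor is symmetric. Let $f_\alpha$ be the common coefficient of the $N!/\alpha!$ index strings with counts $\alpha$.

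By independence and orthonormality, the left side is $\sum_\alpha(N!/\alpha!)f_\alpha^2$. Also $f(\bar g,\dots,\bar g)=\sum_\alpha(N!/\alpha!)f_\alpha\bar g^\alpha$. The monomials $\bar g^\alpha$ are orthogonal with $\mathbb E|\bar g^\alpha|^2=\alpha!$, which gives the claim. ∎

*Bias-variance decomposition:* We have $\eta_t=\eta_t^{\rm bias}+\eta_t^{\rm var}$, where
$$\eta_t^{\rm bias}=T_t\cdots T_1\eta_0,\qquad\eta_t^{\rm var}=\gamma\sum_{k=1}^tT_t\cdots T_{k+1}\xi_k .$$
Let $\bar\xi=\frac1N\sum_i\xi_i$, and define the remainder
$$e_t=\operatorname{Sym}(\eta_t^{\rm var}-H^{-1}\xi_1)=\operatorname{Sym}\eta_t^{\rm var}-H^{-1}\bar\xi .$$
In Lemma 6, each $T_i$ becomes $G$, each $\xi_i$ becomes $\zeta$, and each batch absent from a term contributes a factor $g_0$. Thus
$$\mathbb E\|\operatorname{Sym}\eta_t^{\rm bias}\|_H^2=\frac{\mathbb E\|F_1\|_H^2}{N!},\qquad\mathbb E\|e_t\|_H^2=\frac{\mathbb E\|F_2\|_H^2}{N!},\tag{5}$$
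where
$$F_1=g_0^{N-t}G^t\eta_0,\qquad F_2=\gamma\sum_{k=0}^{t-1}g_0^{N-1-k}G^k\zeta-g_0^{N-1}H^{-1}\zeta .$$

*Basic estimates:* Assume from now on the hypotheses of Theorem 2. For a complex vector $v=v_1+iv_2$, we have $v^*Av=v_1^\top Av_1+v_2^\top Av_2$. By convexity and Minkowski's inequality, the real bounds extend to all complex unit $v$:
$$\gamma\,\mathbb E(v^*Av)^2\le2(1-\tau)\,v^*Hv,\qquad\mathbb E(v^*Av)^2\le k_b(v^*Hv)^2 .\tag{6}$$
Test (1) on a top eigenvector of $H$ and on a vector attaining $K$. This gives
$$\gamma\|H\|\le2(1-\tau),\qquad\gamma\mu\le2/k_b .\tag{7}$$
Since $\sum_j(v^*B_jv)^2=\operatorname{Var}(v^*Av)$, Cauchy–Schwarz and (F1) give
$$|v^*Z(g)v|\le\|g\|\sqrt{\operatorname{Var}(v^*Av)},\qquad\|\tilde Z(g)\|\le2\sqrt{k_b}\,\|g\| .\tag{8}$$
Finally,
$$\mathbb E\|\tilde\zeta\|^2=\sigma^2_{\rm MLE}/b,\qquad\mathbb E\|\tilde Z\|\le C\sqrt{\nu/b}.\tag{9}$$

To see the second bound in (9), treat the real and imaginary parts of $\tilde Z$ separately. Each is a real symmetric Gaussian matrix whose quadratic form at a unit vector has variance at most $K/b$. Its norm is at most twice the largest absolute value of that form on a $\frac14$-net of size $9^d$. This gives $C\sqrt{Kd/b}$. Also
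$$\sum_j(H^{-1/2}B_jH^{-1/2})^2=\mathbb E(H^{-1/2}AH^{-1/2}-I)^2\preceq(\tilde\kappa/b)I,$$
so (F3) gives $C\sqrt{\tilde\kappa\log(ed)/b}$.

### A.3 A Lemma for Small Perturbations

**Lemma 7.** *Let $\Psi\in\mathbb C^{d\times d}$ satisfy $\|\Psi\|\le\tau/4$. Put $M=H^{1/2}(I+\Psi)H^{1/2}$ and $Q=I-\gamma M$. Then $\|Q\|\le e^{-\tau\gamma\mu/4}$, and for all $t\ge0$ and $v\in\mathbb C^d$,*
$$\|Q^tv\|_H\le Ce^{-c\gamma\mu t}\|v\|_H .$$

**Proof.** We have
$$\operatorname{Re}v^*Mv\ge(1-\tfrac\tau4)\|v\|_H^2,\qquad|u^*Mv|\le2\|u\|_H\|v\|_H,\qquad\|Mv\|^2\le\|H\|(1+\tfrac\tau4)^2\|v\|_H^2 .$$
By (7) and the inequality $(1-\tau)(1+\tau/4)^2\le1-\tau/2$,
$$\|Qv\|^2\le\|v\|^2-\tfrac{\tau\gamma}2\|v\|_H^2 .$$
This proves the bound on $\|Q\|$. Telescoping gives $\gamma\sum_{k\ge0}\|Q^kv\|_H^2\le\frac2\tau\|v\|^2$, and the same holds for $Q^*$. Since $M$ and $Q$ commute,
$$(t+1)\gamma\,|u^*MQ^tv|=\gamma\Big|\sum_{k=0}^t\big((Q^*)^ku\big)^*MQ^{t-k}v\Big|\le\frac4\tau\|u\|\|v\| .$$
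Therefore
$$\|Q^tv\|_H^2\le\tfrac43\|Q^tv\|\,\|MQ^tv\|\le\frac{Ce^{-\tau\gamma\mu t/4}}{\gamma(t+1)}\|v\|^2 .\tag{10}$$
If $\gamma\mu t\ge1$, the lemma follows from $\|v\|^2\le\|v\|_H^2/\mu$.

For the remaining $t$, it suffices to show $\|Q^tv\|_H\le C\|v\|_H$. Inequality (10) for $Q^*$ gives $\|Q^kH^{1/2}\|\le C/\sqrt{\gamma(k+1)}$. Hence
$$\|MQ^kv\|=\|Q^kMv\|\le\frac{C\|v\|_H}{\sqrt{\gamma(k+1)}},\qquad\|Q^tv-v\|\le\gamma\sum_{k<t}\|MQ^kv\|\le C\sqrt{\gamma t}\,\|v\|_H .$$
It follows that
$$\tfrac34\|Q^tv\|_H^2\le|(Q^tv-v)^*MQ^tv|+|v^*MQ^tv|\le C\|v\|_H^2+2\|v\|_H\|Q^tv\|_H .$$
Solving this quadratic inequality completes the proof. ∎

### A.4 Lemmas for Large Perturbations

Set $\beta=\tau/16$ and $\theta=1/(1+\tau/2)$. Define
$$\mathcal G=\Big\{g:\|\tilde Z(g)\|\le\tfrac\tau8\sqrt{\beta N}\Big\},\qquad\delta=\operatorname{dist}(g,\mathcal G),\qquad\delta_0=\frac\tau{16}\sqrt{\beta N/k_b}.$$
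By (2), (9) and Markov's inequality, $\Pr(g\in\mathcal G)\ge\frac12$. So (F2) gives $\Pr(\delta>r)\le e^{-r^2}$. Define also
$$\mathcal E=\{|g_0|^2\ge\beta N,\ \delta\le\delta_0\},\qquad a=\max\{|g_0|,\sqrt{\beta N}\},\qquad Y=\sqrt{a^2+\theta\delta^2}.$$
On the event $\mathcal E$, inequality (8) gives $\|\tilde Z/g_0\|\le\tau/4$.

**Lemma 8.** *For every outcome, $\omega(G)\le Y$.*

**Proof.** Fix a complex unit vector $v$. Put $h=\gamma v^*Hv$ and $q=\gamma^2\operatorname{Var}(v^*Av)$. By (6),
$$0\le q\le2(1-\tau)h-h^2,$$
so $h\le2$ and $q\le2h$. Write $g=g'+g''$ with $g'\in\mathcal G$ and $\|g''\|=\delta$. The definition of $\mathcal G$ and (8) give
$$|v^*Gv|\le a\big(|1-h|+\tfrac\tau4h\big)+\sqrt q\,\delta .$$
Moreover,
$$\big(|1-h|+\tfrac\tau4h\big)^2\le(1-h)^2+\tau h\le1-q-\tau h\le1-q/\theta .$$
Hence $|v^*Gv|\le a\sqrt{1-q/\theta}+\sqrt\theta\,\delta\sqrt{q/\theta}$, which is at most $Y$ by Cauchy–Schwarz. ∎

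**Lemma 9.** *For $V=1$ and for $V=\|\tilde\zeta\|^2$,*
$$N^3\,\mathbb E\Big[\frac{Y^{2N}}{N!}V\,\mathbf 1_{\mathcal E^c}\Big]\le Ce^{-c\gamma\mu N}\,\mathbb EV .$$

**Proof.** Condition on $g$. The variable $|g_0|^2$ is standard exponential.

First consider $|g_0|^2<\beta N$. Use $y^N/N!\le\lambda^{-N}e^{\lambda y}$ with $\lambda=1+\tau/4$. Since $\log\lambda\ge\tau/5$, $\lambda\beta\le\tau/10$ and $\lambda\theta\le1-\tau/6$,
$$Y^{2N}/N!\le e^{-\tau N/10}e^{(1-\tau/6)\delta^2}.$$

The rest of $\mathcal E^c$ has $a=|g_0|$ and $\delta>\delta_0$. Since $\theta\le1-\tau/3$, its contribution is at most
$$\frac1{N!}\int_0^\infty(y+\theta\delta^2)^Ne^{-y}\,dy\le e^{\theta\delta^2}\le e^{-\tau\delta_0^2/6}e^{(1-\tau/6)\delta^2}.$$

The expectation in the lemma is therefore at most $2e^{-cN/k_b}\,\mathbb E[e^{(1-\tau/6)\delta^2}V]$. Apply Hölder's inequality with exponent $1+\tau/6$ on the exponential. The tail bound on $\delta$ and the moment comparison in (F2) give $\mathbb E[e^{(1-\tau/6)\delta^2}V]\le C\,\mathbb EV$.

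It remains to absorb $N^3$. If $K\le b$, then $k_b\le2$. Otherwise $k_b\le\min\{K,2K/b\}$. In both cases (2) and $\nu\ge K$ give
$$N\ge C'k_b\log(ek_b),\tag{11}$$
where $C'$ can be made large by increasing the constant in (2). Thus $N^3e^{-cN/k_b}\le e^{-cN/(2k_b)}$, and (7) finishes the proof. ∎

### A.5 Main Results

#### A.5.1 Proof of Theorem 1

*Upper bound.* For a complex unit vector $v$, the variable $v^*Tv$ is a convex combination of two real Rayleigh quotients. So $\|v^*Tv\|_{L^p}\le r_p$. Symmetrization does not increase $L^p$ norms. Lemma 5, Minkowski's inequality and independence give
$$\|S_N\|_{L^p}\le(N+1)^{d-1}\sum_{j\le\min(d-1,N)}\|C_j(T_1,\dots,T_j)\|_{L^p}\ r_p^{N-j}.$$
The norms on the right are finite by multilinearity and independence, and they do not depend on $N$. This proves the bound when $r_p>0$. If $r_p=0$, then $T=0$ almost surely and there is nothing to prove.

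*Lower bound.* Let $v$ attain $r_p$. By duality, there is a real function $\psi$ of one batch with $\|\psi\|_{L^{p'}}\le1$ and $\mathbb E[\psi\,v^\top Tv]=r_p$, where $1/p+1/p'=1$. The symmetric matrix $B=\mathbb E[\psi T]$ has a unit eigenvector $u$ with eigenvalue at least $r_p$. For every order $\pi$, independence gives
$$\mathbb E\Big[\Big(\prod_i\psi_i\Big)T_{\pi(N)}\cdots T_{\pi(1)}\Big]=B^N .$$
The same identity holds for any combination $S$ of these products with weights summing to one. Hölder's inequality gives $r_p^N\le\|B^Nu\|\le\|Su\|_{L^p}$.

*The iterate.* In the term $T_N\cdots T_{k+1}\xi_k$, first symmetrize over the batches $k+1,\dots,N$, which are independent of $\xi_k$. With $S_0=I$, this gives
$$\|w_N^\circ-w^*\|_{L^p}\le\|S_N\|_{L^p}\|\eta_0\|+\gamma\|\xi\|_{L^p}\sum_{j<N}\|S_j\|_{L^p},$$
which is bounded when $r_p<1$. The order averages started at $w^*$ and at $w^*+u$ differ by $S_Nu$. At least one of them is therefore unbounded when $r_p>1$.

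Finally,
$$r_2^2=\max_{\|v\|=1}\big[1-2\gamma v^\top Hv+\gamma^2\mathbb E(v^\top Av)^2\big].$$
Comparison with (1) shows that $r_2-1$ has the sign of $\gamma-\gamma_b^\circ$. ∎

#### A.5.2 Proof of Theorem 2

The formula for the mean holds for each order by independence. For the risk, fix $1\le t\le N$ and split the expectations in (5) according to $\mathcal E$.

*On $\mathcal E$.* Take $\Psi=\tilde Z/g_0$ in Lemma 7, so that $G=g_0Q$. Then
$$F_1=g_0^NQ^t\eta_0,\qquad F_2=g_0^{N-1}\big[(M^{-1}-H^{-1})\zeta-Q^tM^{-1}\zeta\big].$$
We have $\|M^{-1}\zeta\|_H\le2\|\tilde\zeta\|$ and $\|(M^{-1}-H^{-1})\zeta\|_H\le2\|\Psi\|\|\tilde\zeta\|$. Lemma 7 and $|g_0|^2\ge\beta N$ give
$$\|F_1\|_H^2\le C|g_0|^{2N}e^{-c\gamma\mu t}\|\eta_0\|_H^2,\qquad\|F_2\|_H^2\le C|g_0|^{2N}\Big(\frac{\|\tilde Z\|^2}N+e^{-c\gamma\mu t}\Big)\frac{\|\tilde\zeta\|^2}N .$$
Here $g_0$ is independent of $g$, and $\mathbb E|g_0|^{2N}=N!$. Cauchy–Schwarz, (F2) and (9) give $\mathbb E\|\tilde Z\|^2\|\tilde\zeta\|^2\le C\nu\sigma^2_{\rm MLE}/b^2$.

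*On $\mathcal E^c$.* Lemma 8, (F1) and (7) give $\gamma\|H^{1/2}G^kH^{1/2}\|\le4Y^k$. Also $|g_0|\le Y$ and $Y^2\ge\beta N$. By (8) and (11), $\|\tilde Z\|\le a+2\sqrt{k_b}\,\delta\le C\sqrt N\,Y$. Write
$$F_1=g_0^N\eta_0-\gamma\sum_{k<t}g_0^{N-1-k}G^k(g_0H+Z)\eta_0 .$$
Bounding this expression and the definition of $F_2$ term by term yields
$$\|F_1\|_H^2\le CN^3Y^{2N}\|\eta_0\|_H^2,\qquad\|F_2\|_H^2\le CN^2Y^{2N}\frac{\|\tilde\zeta\|^2}N .$$
Lemma 9 bounds both contributions.

*Combining the two events.* We obtain
$$\mathbb E\|\operatorname{Sym}\eta_t^{\rm bias}\|_H^2\le Ce^{-c\gamma\mu t}\|\eta_0\|_H^2,\qquad\mathbb E\|e_t\|_H^2\le C\Big(\frac\nu n+e^{-c\gamma\mu t}\Big)\frac{\sigma^2_{\rm MLE}}n .\tag{12}$$

Recall that $\operatorname{Sym}\eta_t^{\rm var}=H^{-1}\bar\xi+e_t$, and note that $\mathbb E\|H^{-1}\bar\xi\|_H^2=\sigma^2_{\rm MLE}/n$. For the cross term, $\mathbb E[\xi_i^\top T_t\cdots T_{k+1}\xi_k]$ vanishes unless $i=k$. Since $\bar\xi$ is invariant under permutations,
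$$\mathbb E[\bar\xi^\top e_t]=\frac\gamma n\sum_{k=1}^t\operatorname{Tr}\big((I-\gamma H)^{t-k}\Sigma\big)-\frac{\sigma^2_{\rm MLE}}n=-\frac1n\operatorname{Tr}\big((I-\gamma H)^tH^{-1}\Sigma\big).$$
By Lemma 7 with $\Psi=0$, this has absolute value at most $e^{-\tau\gamma\mu t/4}\sigma^2_{\rm MLE}/n$. Therefore
$$\mathbb E\|\operatorname{Sym}\eta_t^{\rm var}\|_H^2\le\Big(1+\frac{C\nu}n+Ce^{-c\gamma\mu t}\Big)\frac{\sigma^2_{\rm MLE}}n .$$
Minkowski's inequality combines this with the bias bound in (12), and then averages over $t>s$. ∎

#### A.5.3 Proof of Corollary 3

Given the data, the $J$ runs are independent with mean $w^\circ$. Each has the unconditional law of $\bar w$. Expanding the square gives (4).

The stated step size satisfies $\gamma\,\mathbb EA^2\preceq H$. Hence $\gamma\le\gamma_b^\circ/2$, $\gamma\|H\|\le1$, and $\mathbb E\|\eta_t^{\rm bias}\|^2\le(1-\gamma\mu)^t\|\eta_0\|^2$. The covariance of $\eta_t^{\rm var}$ increases to a finite limit $\Phi$, which satisfies
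$$H\Phi+\Phi H=\gamma\,\mathbb E[A\Phi A]+\tfrac\gamma b\Sigma\preceq\|\Phi\|H+\tfrac\gamma b\Sigma .$$
The inverse of $W\mapsto HW+WH$ preserves the Loewner order, so $\Phi\preceq\frac12\|\Phi\|I+\frac\gamma bX$. Thus $\|\Phi\|\le2\gamma\|X\|/b$. Since $\operatorname{Tr}X=\sigma^2_{\rm MLE}/2$, we get $\operatorname{Tr}\Phi\le\gamma\rho_{\rm m}\sigma^2_{\rm MLE}/b$.

For $\gamma\|H\|\le1$, Jain et al. (2018a, Section A.2.3) prove
$$\mathcal R(\bar w)\le\frac2{\gamma(N-s)^2}\sum_{t=s+1}^N\big(\mathbb E\|\eta_t^{\rm bias}\|^2+\mathbb E\|\eta_t^{\rm var}\|^2\big).$$
Use $N-s\ge N/2\ge1/(2\gamma\mu)$ and $\|\eta_0\|^2\le2\Delta_0/\mu$. This gives $\mathcal R(\bar w)\le16e^{-\gamma\mu s}\Delta_0+4\rho_{\rm m}\sigma^2_{\rm MLE}/n$. Substitute into (4). ∎

#### A.5.4 Proof of Theorem 4

Constants in this section are absolute. For a local estimator $\hat w$,
$$2\mathcal R(\hat w_P)=\|\mathbb E\hat w-w^*\|_H^2+\frac1P\mathbb E\|\hat w-\mathbb E\hat w\|_H^2 .\tag{13}$$

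**Part (a).** Put $U=\Lambda mP$, so that $\sigma^2_{\rm MLE}/(mP)\ge1/U$.

*Step 1: the preconditioner.* Take an odd number $k\asymp d+\log U$ of blocks, each with $\lceil16K\rceil$ samples. This uses $O(\ell)$ samples. Let $H_1,\dots,H_k$ be their empirical second moment matrices, and let $\operatorname{med}(v)$ be the median of the numbers $v^\top H_jv$.

By Chebyshev's inequality, $|v^\top(H_j-H)v|>\frac12v^\top Hv$ has probability at most $\frac14$ for each $v$. Choose the constant in $k$ large. Then (F4) shows that, with probability at least $1-U^{-16}$, the matrix $\hat H=H$ satisfies
$$\tfrac12v^\top\hat Hv\le\operatorname{med}(v)\le\tfrac32v^\top\hat Hv\qquad\text{for all }v.$$
Call this event success. Let $\hat H$ be the symmetric matrix of least Frobenius norm satisfying these constraints. If there is none, or if it is singular, output $0$. On success, $\frac13H\preceq\hat H\preceq3H$.

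*Step 2: order averaging.* Run Algorithm 1 on the remaining samples, with covariates $\hat H^{-1/2}x$. Use $w_0=0$, $\gamma=1/6$, $N=\lceil C_1\log U\rceil$, $s=N-1$ and the largest possible $b$. Then $b\ge K$ and $n\ge m-O(\ell)$. Let $w$ be the output in the original coordinates.

Condition on the blocks of Step 1, and suppose success. The change of coordinates preserves the kurtosis, $\sigma^2_{\rm MLE}$ and the excess risk. The new Hessian has spectrum in $[\frac13,3]$. By (3), $\gamma\le\gamma_b^\circ/2$, and (2) holds. For large $C_1$, Theorem 2 and $\|w^*\|_H\le\Lambda$ give
$$\|\mathbb Ew-w^*\|_H\le U^{-3},\qquad\mathbb E\|w-w^*\|_H^2\le\Big(1+\frac{C\ell}m\Big)\frac{\sigma^2_{\rm MLE}}m\le\Lambda .$$
In particular $\mathbb E\|w\|^2\le4\Lambda^2$.

*Step 3: truncation.* Output $\hat w=w\,\mathbf 1\{\|w\|\le U^5\}$. If $\|w\|>U^5$, then $\|w-w^*\|_H\ge\Lambda\ge\|w^*\|_H$. So truncation never increases the error. On success, it changes the mean by at most $\sqrt\Lambda\,\mathbb E\|w\|^2/U^5\le4U^{-2}$ in the $H$-norm.

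Always $\|\hat w-w^*\|_H\le2U^6$. Failure in Step 1 thus adds at most $2U^{-10}$ to the bias and $4U^{-4}$ to the second moment. By (13),
$$2\mathcal R(\hat w_P)\le CU^{-4}+\Big(1+\frac{C\ell}m\Big)\frac{\sigma^2_{\rm MLE}}{mP}.$$
The first term is absorbed because $U^{-4}\le\frac1m\cdot\frac{\sigma^2_{\rm MLE}}{mP}$.

**Part (b).** By (13), the hypothesis implies that throughout the class,
$$\|\mathbb E\hat w-w^*\|_H^2\le\frac{2\sigma^2_{\rm MLE}}{mP},\qquad\mathbb E\|\hat w-w^*\|_H^2\le\frac{2\sigma^2_{\rm MLE}}m .\tag{14}$$
Let $q=5/K\le1/10$, and let $\chi$ be a Bernoulli$(q)$ variable. In each family below, the listed ingredients are independent.

*Step 1: the terms $d$ and $\log(K\Lambda)$.* Take $x=\chi z/\sqrt q$ with $z\sim\mathcal N(0,I)$, and $\epsilon\sim\mathcal N(0,1/d)$. Then $H=I$, $\sigma^2_{\rm MLE}=1$, and the kurtosis is $3/q\le K$.

Draw $w^*$ uniformly from the sphere of radius $\sqrt\Lambda$. Let $\Pi$ project onto the orthogonal complement of the $m$ observed covariates. The reflection $w^*\mapsto w^*-2\Pi w^*$ preserves both the prior and the data. Hence
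$$\frac2m\ge\mathbb E\|\hat w-w^*\|^2\ge\mathbb E\|\Pi w^*\|^2\ge\Lambda\max\Big\{1-\frac{qm}d,\ (1-q)^m\Big\}.$$
The first entry of the maximum gives $qm\ge d/2$, so $m\ge Kd/10$. Since $(1-q)^m\ge e^{-2qm}$, the second entry then gives
$$2qm\ge\log(\Lambda m/2)\ge\log(\Lambda K/20)\ge\tfrac12\log(\Lambda K).$$

*Step 2: the term $\log P$.* Let $z$ be uniform on $\{\pm1\}^d$. Let $a=2$ with probability $\theta\in[\frac14,\frac34]$ and $a=1$ otherwise. Take
$$x=\chi az/\sqrt q,\qquad y=\chi z_1/\sqrt d .$$
Direct computation gives
$$H=(1+3\theta)I,\qquad w^*=\sqrt{q/d}\,\big(f(\theta),0,\dots,0\big),\qquad f(\theta)=\frac{1+\theta}{1+3\theta},$$
$$\sigma^2_{\rm MLE}=\frac{4\theta(1-\theta)}{(1+3\theta)^3}\in\big[\tfrac1{50},1\big].$$
The kurtosis is at most $\frac3q\cdot\frac{1+15\theta}{(1+3\theta)^2}\le\frac{75}{16q}\le K$. So these distributions belong to the class.

Let $\hat f$ be $\sqrt{d/q}$ times the first coordinate of $\hat w$. By (14) and $qm\ge d/2$,
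$$|\mathbb E_\theta\hat f-f(\theta)|\le2/\sqrt P,\qquad\mathbb E_\theta\hat f^2\le9 .$$
Let $n_+$ be the number of nonzero samples, and put $k=\lceil600qm\rceil\ge300$. The function $h(\theta)=\mathbb E_\theta[\hat f\,\mathbf 1\{n_+\le k\}]$ is a polynomial of degree at most $k$. Also $\Pr(n_+>k)\le(eqm/k)^k\le196^{-k}$. By Cauchy–Schwarz,
$$\varepsilon:=\sup_{[1/4,\,3/4]}|f-h|\le\frac2{\sqrt P}+3\cdot14^{-k}.$$

The polynomial $1+\theta-(1+3\theta)h(\theta)$ has degree at most $k+1$. It is bounded by $4\varepsilon$ on $[\frac14,\frac34]$ and equals $\frac23$ at $\theta=-\frac13$. The affine map taking this interval to $[-1,1]$ sends $-\frac13$ to $-\frac{10}3$. By Chebyshev's extremal property, a polynomial of degree $j$ bounded by one on $[-1,1]$ is bounded by $(2|t|)^j$ at any $|t|\ge1$. Thus $\frac23\le4\varepsilon\cdot7^{k+1}$, and
$$\frac2{\sqrt P}\ge\frac{7^{-k}}{42}-3\cdot14^{-k}\ge\frac{7^{-k}}{84}.$$
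Hence $\log P\le Cqm$. Together with Step 1, this proves (b).

For the last sentence of the theorem, write $\log m=\log K+\log(m/K)$. For large $C'$, the condition $m\ge C'K(d+\log(K\Lambda P))$ then implies $m\ge C\ell$, and part (a) gives risk at most $\sigma^2_{\rm MLE}/(mP)$. ∎
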